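# Sharp risk bounds for a smooth change point near the critical exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately the change point $\theta_0$ of the regression function $(x-\theta_0)_+^{q_0}$ can be estimated when $q_0$ is unknown. The design is random with a positive Lipschitz density, and the errors are independent of it and have an exponential moment. For $q_0=1/2$ the least squares estimator is known to be asymptotically normal at the rate $\sqrt{n\ln n}$. We show that its mean squared error is $c/(n[\ln n+c_1+o(1)])$, whereas an estimator of Pitman type achieves $c/(n[\ln n+\ln\ln n+c_2+o(1)])$, with explicit $c$ and $c_2$. For normal errors the second expression is the local minimax risk. Thus least squares wastes about $n\ln\ln n/\ln n$ observations, even when it coincides with maximum likelihood. Moreover, its Kolmogorov distance from the family of normal laws is of exact order $1/\ln n$. These results follow from expansions which hold uniformly for $q_0$ between a constant slightly below $1/2$ and $1/2+O(1/\ln n)$.

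**Keywords** Regression · Change points · Minimax lower bound · Deficiency · Pitman estimator · Log-correlated field

## 1 Introduction

The estimation of a gradual change of power type undergoes a transition at the exponent $1/2$. This was found by Hušková (1999, 2001) for a fixed design and by Döring and Jensen (2015) for a random design. Above $1/2$ the problem is regular, and below $1/2$ the limit law is that of the maximizer of a fractional Brownian motion with drift. At $1/2$ the rate contains a logarithm, but the limit is normal. We ask how far least squares can be improved at this transition, and we answer the question with matching upper and lower bounds.

We observe independent pairs $(X_i,Y_i)$, $1\le i\le n$, with
$$Y_i=f_{\vartheta_0}(X_i)+\epsilon_i,\qquad f_\vartheta(x):=(x-\theta)^q\,1_{(\theta,1]}(x),\qquad \vartheta=(\theta,q).$$
Both components of $\vartheta_0=(\theta_0,q_0)$ are unknown. The $(X_i,\epsilon_i)$ are copies of a pair $(X,\epsilon)$, for which we assume throughout:
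$$X\in[0,1]\text{ has a density }d_X\text{ which is positive and Lipschitz on }[0,1],\tag{1}$$
$$\epsilon\text{ is independent of }X,\quad E\epsilon=0,\quad E\epsilon^2=\sigma^2>0,\quad Ee^{s|\epsilon|}<\infty\text{ for some }s>0.\tag{2}$$

Let $S_n(\vartheta):=\sum_{i=1}^n(Y_i-f_\vartheta(X_i))^2$ and $\Theta:=[0,1]\times[q_-,q_+]$, where $0<q_-<1/2<q_+<\infty$. The least squares estimator $(\hat\theta_n,\hat q_n)$ is a measurable minimizer of $S_n$ on $\Theta$. By Lemma 3 below, our results are unchanged if one minimizes over $[0,1]\times[0,\infty)$, as Döring and Jensen do. We compare $\hat\theta_n$ with the estimator of Pitman type
$$\tilde\theta_n:=\frac{\int_\Theta\theta\,\exp(-S_n(\vartheta)/(2\hat\sigma^2))\,d\vartheta}{\int_\Theta\exp(-S_n(\vartheta)/(2\hat\sigma^2))\,d\vartheta},\qquad \hat\sigma^2:=\frac1n\min_\Theta S_n,\tag{3}$$
where $\tilde\theta_n:=\hat\theta_n$ if $\hat\sigma=0$. This estimator does not use $q_0$, $\sigma$ or $d_X$. Our benchmark is the local minimax risk
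$$\mathcal R_n:=\inf_{\bar\theta_n}\sup_{\vartheta\in Q_n}E_\vartheta(\bar\theta_n-\theta)^2,\qquad Q_n:=\vartheta_0+[-n^{-1/4},n^{-1/4}]^2.\tag{4}$$
The infimum extends over all estimators, including those which use $Q_n$, $\sigma$ and $d_X$.

Let $q_0=1/2$, $\theta_0\in(0,1)$ and $d:=d_X(\theta_0)$. Döring and Jensen (2015, Theorem 4) proved that $\sqrt{n\ln n}\,(\hat\theta_n-\theta_0)$ converges in distribution to $N(0,8\sigma^2/d)$. We show that
$$E(\hat\theta_n-\theta_0)^2=\frac{8\sigma^2}{nd\,[\ln(\Lambda n)+2\gamma+4\ln2-2\kappa+o(1)]},\tag{5}$$
$$E(\tilde\theta_n-\theta_0)^2=\frac{8\sigma^2}{nd\,[\ln(\Lambda n)+\ln\ln n+\gamma+\ln2+o(1)]}.\tag{6}$$
Here $\gamma$ is Euler's constant, $\Lambda$ is given explicitly in (10), and $\kappa$ is a universal constant defined in Lemma 6. For normal errors we prove that $\mathcal R_n$ also has the expansion (6). Hence the term $\ln\ln n$ can be gained, and the constant next to it cannot be increased. We also determine the leading error term of the normal approximation for $\hat\theta_n$.

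The gap has the following informal explanation. For $q_0=1/2$ the derivative of the criterion behaves like a log-correlated field, so every dyadic distance from the change point contributes the same amount of noise. Distances below the estimation error $(n\ln n)^{-1/2}$ carry almost no signal. Averaging as in (3) suppresses them, but the minimizer of $S_n$ reacts to them down to the distance $n^{-1/2}/\ln n$. The number of dyadic scales in between is of order $\ln\ln n$.

The rate $\sqrt{n\ln n}$ is classical for almost smooth densities, see Woodroofe (1972) and Ibragimov and Has'minskii (1981, Chap. 2). For cusps of known order below $1/2$ in white noise, Chernoyarov et al. (2018) proved that Bayes estimators are asymptotically efficient. The limit variances of Bayes and maximum likelihood estimators in that case have been compared by simulation, see Novikov et al. (2014) and the survey by Dachian et al. (2018). The survey groups the order $1/2$ with the regular case, in which the two estimators are equivalent to first order. The comparison of such estimators by the number of lost observations, the deficiency, is due to Hodges and Lehmann (1970). Akahira and Takeuchi (1995) study it in other non-regular models. We know of no earlier risk expansion at the critical exponent, even for known $q_0$ in white noise.

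Two ideas in our proofs come from elsewhere. The behavior of a maximizer under shifts of a parabolic drift is familiar from Groeneboom (1989), and the white noise representation of a logarithmic covariance is that of Bacry and Muzy (2003). Fractional Brownian motion near the Hurst index $1$ was studied for a different functional by Bisewski et al. (2022).

In Sect. 2 we localize the problem, and in Sect. 3 we replace the criterion by a Gaussian process. The mean squared errors are computed in Sect. 4, and the lower bound is proved in Sect. 5. Section 6 treats the normal approximation, and Sect. 7 concludes. The lemmas are proved in the appendix.

## 2 Localization

Put $L:=\ln n$, $T:=L^3$ and $\lambda:=1-2q_0$. We fix $0<\theta_-<\theta_+<1$ and $K>0$. The true parameter may depend on $n$ and ranges over
$$\mathcal T_n:=\{\vartheta_0:\ \theta_-\le\theta_0\le\theta_+,\ -K/L\le\lambda\le\lambda_0\}.\tag{7}$$
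The letters $c$ and $C$ denote positive generic constants which depend only on $\theta_\pm$, $q_\pm$, $K$, $d_X$ and the law of $\epsilon$. *All statements are made under* (1) *and* (2), *for a sufficiently small constant $\lambda_0>0$ and all large $n$, and they hold uniformly in $\vartheta_0\in\mathcal T_n$.* The norm of $L_2(P_X)$ is written $\|\cdot\|$.

We first define the scale of the estimation error. Let $d:=d_X(\theta_0)$, $A:=1-\theta_0$, $c_\lambda:=(1-\lambda)(1-\lambda/2)$ and
$$\psi(x):=\int_x^1y^{-1-\lambda}\,dy,\qquad x>0.$$
Further let
$$I_0:=\int_0^\infty\big[(y^2+y)^{q_0-1}-y^{2q_0-2}1_{\{y>1\}}\big]dy,\qquad I_1:=\int_0^Ax^{2q_0-2}\,(d_X(\theta_0+x)-d)\,dx,$$
$$I_2:=\int_0^Ax^{2q_0-1}\ln x\;d_X(\theta_0+x)\,dx,\qquad I_3:=\int_0^Ax^{2q_0}(\ln x)^2\,d_X(\theta_0+x)\,dx,$$
$$\alpha:=\frac{dq_0^2(1+\lambda I_0)}{c_\lambda},\qquad \beta:=\frac{3-\lambda}2+\frac{q_0^2}{\alpha}\Big(d\,(I_0-\psi(A))+I_1-\frac{I_2^2}{I_3}\Big).$$
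The scale $\delta$ and the expansion parameter $\eta$ are defined by
$$n\alpha\delta^2(\psi(\delta)+\beta)=\sigma^2,\qquad \eta:=\frac{n\alpha\delta^{2-\lambda}}{\sigma^2}=\frac{\delta^{-\lambda}}{\psi(\delta)+\beta}.\tag{8}$$
We put $V(0):=0$ and, for $t\ne0$,
$$V(t):=t^2\big(1+\eta\,\psi(|t|)\big)=\frac{n\alpha}{\sigma^2}(t\delta)^2\big(\psi(|t|\delta)+\beta\big).\tag{9}$$
The second equality holds because $\psi(|t|\delta)=\psi(\delta)+\delta^{-\lambda}\psi(|t|)$.

For $q_0=1/2$ we have $\psi(x)=-\ln x$, $I_0=\ln4$ and $\alpha=d/4$. In this case $2\beta=3+\ln(16\sigma^2\Lambda/d)$, where
$$\Lambda:=\frac{d\,(1-\theta_0)^2}{\sigma^2}\exp\Big(\frac2d\Big(I_1-\frac{I_2^2}{I_3}\Big)\Big).\tag{10}$$

**Lemma 1** *The first equation in* (8) *has exactly one solution $\delta\in[n^{-1},n^{-1/4}]$, and $n\delta^2\le C/L$. Moreover:*

(a) *With $\eta^*:=\lambda/(1-n^{-\lambda/(2-\lambda)})$, and $\eta^*:=2/L$ for $\lambda=0$, we have*
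$$\eta=\eta^*\big(1+O(\ln L/L)\big),\qquad c\,(|\lambda|+1/L)\le\eta\le C(|\lambda|+1/L).$$

(b) *$V(t)\le2|t|$ for $|t|\le1$, and $V(t)=|t|^{2-\lambda}(1+o(1))$ uniformly for $1\le|t|\le2T$.*

(c) *If $\vartheta_0$ moves within $\mathcal T_n$ by $O(n^{-1/4})$, then $\delta$ and $\eta$ change by factors $1+O(n^{-c})$.*

By (a), an error of order $n^{-c}$ is negligible against every fixed power of $\eta$. For this reason a crude deviation inequality is sufficient.

**Lemma 2** *Outside an event of probability $Cn^{-3}$, all functions $g=f_\vartheta-f_{\vartheta'}$ with $\vartheta,\vartheta'\in\Theta$ satisfy*
$$\Big|\sum_i\epsilon_ig(X_i)\Big|\le C\big(\sqrt{nL}\,\|g\|+L\|g\|_\infty+1/n\big),$$
$$\Big|\sum_ig(X_i)^2-n\|g\|^2\Big|\le C\|g\|_\infty\big(\sqrt{nL}\,\|g\|+L\big)+C/n.$$

We introduce local coordinates and a window around $\vartheta_0$:
$$\vartheta(t,v):=\Big(\theta_0+t\delta,\ q_0+\frac{v\sigma}{\sqrt{nI_3}}\Big),\qquad W_n:=\{\vartheta(t,v):|t|\le T,\ |v|\le T^2\}.$$

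**Lemma 3** *Outside an event of probability $Cn^{-3}$ we have $|\hat\sigma^2-\sigma^2|\le n^{-1/4}$ and*
$$S_n(\vartheta)-S_n(\vartheta_0)\ge L^2\quad\text{for all }\vartheta\in([0,1]\times[0,\infty))\setminus W_n.$$

## 3 Gaussian approximation

For $|t|\le T$ and $|v|\le T^2$ let
$$F_{t,v}:=\frac{\sqrt n}{\sigma}\big(f_{\vartheta(t,v)}-f_{\vartheta_0}\big),\qquad Z_n(t,v):=\frac{S_n(\vartheta_0)-S_n(\vartheta(t,v))}{2\sigma^2}.$$
The next lemma shows that $V$ is the squared distance between two change points after the direction of the exponent has been projected out.

**Lemma 4** *There are a unit vector $\mathbf e\in L_2(P_X)$, vectors $D_t\perp\mathbf e$ with $D_0=0$, and a function $b$ with $b(0)=0$ and $|b(t)-b(s)|\le|t-s|$, such that for $|s|,|t|\le T$ and $|v|\le T^2$*
$$\|F_{t,v}-D_t-(v+b(t))\mathbf e\|\le Cn^{-c},\qquad \big|\,\|D_t-D_s\|^2-V(t-s)\big|\le Cn^{-c}.$$
*In addition, $\|F_{t,v}\|\le CT^2$ and $\|F_{t,v}\|_\infty\le Cn^{1/2-c}$.*

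We now construct a Gaussian process whose increments have the variance $V$. For $R>0$ let $\mu_R$ be the measure with density $r^{-2}$ on $(0,R)$ and an atom of mass $1/R$ at $R$. Let $\mathbb W_R$ be Gaussian white noise on $\mathbb R\times(0,R]$ with control measure $dx\,\mu_R(dr)$. The functions $\chi_t(x,r):=\int_0^t1_{[x,x+r]}(s)\,ds$ satisfy
$$\int\chi_t(x,r)^2dx=\int_0^t\!\!\int_0^t(r-|s-s'|)_+\,ds\,ds'\le r|t|\min\{r,|t|\}.\tag{11}$$
For $t>0$ we have
$$\tfrac12V''(t)=1+\eta\big(c_\lambda\psi(t)-\tfrac{3-\lambda}2\big)=t^{-2}V(t)-\tfrac{3-\lambda}2\,\eta\,t^{-\lambda}.$$
By Lemma 1 this is positive on $[1,2T]$. For $R\in[1,2T]$, Taylor's formula at the point $R$ gives
$$\tfrac12V''(t)=\tfrac12V''(R)+\eta\int(r-t)_+\,w(r)\,\mu_R(dr),\qquad0<t\le R,$$
where $w(r):=c_\lambda(1+\lambda)r^{-\lambda}$ for $r<R$ and $w(R):=c_\lambda R^{-\lambda}$. Let $N$ be standard normal and independent of $\mathbb W_R$. Then a continuous version of
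$$G(t)=\sqrt{V''(R)/2}\;Nt+\sqrt\eta\int\sqrt w\,\chi_t\,d\mathbb W_R,\qquad|t|\le R/2,\tag{12}$$
is a centered Gaussian process with $G(0)=0$ and $E(G(t)-G(s))^2=V(t-s)$. The choice $R=2T$ defines $G$ on $[-T,T]$, and a smaller $R$ gives a representation of its restriction. Let
$$Z(t):=G(t)-\tfrac12V(t),\qquad \zeta:=\int_{-T}^Tte^{Z(t)}dt\Big/\int_{-T}^Te^{Z(t)}dt.$$

**Lemma 5** *The sample, the process $G$ and a standard normal variable $\nu$ independent of $G$ can be defined on one probability space such that, outside an event of probability $Cn^{-c}$,*
$$\sup_{|t|\le T,\,|v|\le T^2}\Big|Z_n(t,v)-Z(t)-\tfrac12\nu^2+\tfrac12(v+b(t)-\nu)^2\Big|\le Cn^{-c}.$$

We work on this space from now on. Let $\tau:=(\hat\theta_n-\theta_0)/\delta$ if this number lies in $[-T,T]$, and $\tau:=0$ otherwise.

**Theorem 1** (i) *We have $P(\hat\theta_n-\theta_0\ne\delta\tau)\le Cn^{-3}$ and $E(\hat\theta_n-\theta_0)^2=\delta^2(E\tau^2+O(1/n))$. Outside an event of probability $Cn^{-c}$,*
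$$Z(\tau)\ge\max_{[-T,T]}Z-Cn^{-c}.$$

(ii) *We have $E(\tilde\theta_n-\theta_0)^2=\delta^2(E\zeta^2+O(n^{-c}))$. This remains true if in* (3) *one replaces $\hat\sigma$ by $\sigma$ and integrates over any rectangle $Q$ with $W_n\subseteq Q\subseteq\Theta$.*

*Proof* Since $\delta\ge1/n$, an event of probability $Cn^{-3}$ contributes $O(\delta^2/n)$ to either risk. So the first two claims follow from Lemma 3. Suppose that the conclusions of Lemmas 3 and 5 hold and that $|\nu|\le T$. For every $|t|\le T$ the point $v=\nu-b(t)$ satisfies $|v|\le T^2$. Comparing the maximum of $Z_n$ with $Z_n(t,\nu-b(t))$ gives the last claim of (i).

The weight in (3) is proportional to $\exp(\sigma^2Z_n/\hat\sigma^2)$, with $Z_n$ extended to $\Theta$ by the same formula. Consider the event on which the conclusions of Lemmas 2 and 3 hold. There $Z_n\le-L^2/(2\sigma^2)$ off the window. By Lemma 4 we also have $Z_n\ge-CL$ for $|t|,|v|\le1$, and the corresponding set of parameters has area at least $cn^{-3/2}$. Hence restricting both integrals to $W_n$ changes $(\tilde\theta_n-\theta_0)/\delta$ by $O(1/n)$. In particular, this variable is bounded by $T+1$. On the window $|Z_n|\le CT^4$, so replacing $\hat\sigma$ by $\sigma$ changes the weights by factors $1+O(n^{-c})$.

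If in addition the conclusion of Lemma 5 holds and $|\nu|\le T$, then
$$\int_{-T^2}^{T^2}e^{Z_n(t,v)}dv=\sqrt{2\pi}\,e^{\nu^2/2}e^{Z(t)}\big(1+O(n^{-c})\big)$$
uniformly in $t$. Therefore $(\tilde\theta_n-\theta_0)/\delta=\zeta+O(n^{-c})$. The failure of the additional conditions contributes $O(T^2n^{-c})$ to the second moments. This proves (ii), and the same argument applies to $Q$. □

## 4 Mean squared errors

The process $\Gamma_R(t):=\int\chi_t\,d\mathbb W_R$, $t\in\mathbb R$, has stationary increments and a continuous version. Since $\int(r-|s|)_+\mu_R(dr)=\ln_+(R/|s|)$, we have
$$E\Gamma_R(t)^2=\int_0^t\!\!\int_0^t\ln_+\frac R{|s-s'|}\,ds\,ds'\le t^2\Big(\ln_+\frac R{|t|}+\frac32\Big),\tag{13}$$
with equality for $|t|\le R$. Thus $\Gamma_R$ is the integral of a log-correlated field. The following lemma defines the constant $\kappa$.

**Lemma 6** *For $R\ge3$ the function $u\mapsto\Gamma_R(u)-u^2/2$ has almost surely a unique maximizer $U_R$. Its law is symmetric, and $P(|U_R|>x)\le C\exp(-cx^2/\ln R)$ for $x\ge0$. There is a universal constant $\kappa$ such that*
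$$EU_R^2=\ln R+\kappa+O(1/R).$$

Let $\ell:=\ln(1/\eta)$. We write $\tilde O(x)$ for a quantity bounded in absolute value by $C\ell^Cx$. An event is called *rare* if its probability is $O(\eta^{20})$. Events of probability $Cn^{-c}$ are rare.

**Lemma 7** *For $x\ge1$, outside an event of probability $Ce^{-cx}$, we have $Z(t)\le-|t|/8$ for $x\le|t|\le T$ and*
$$\int_{x\le|t|\le T}(1+|t|)e^{Z(t)}dt\le Ce^{-x/32}\int_0^1e^{Z(t)}dt.$$
*Moreover, $E\tau^4+E\zeta^4\le C$, and the event $|\tau|>\ell^2$ is rare.*

From now on let
$$\Gamma:=\Gamma_{1/\eta},\qquad a:=1-\eta(\ell+3/2),\qquad p(t):=\tfrac12t^2\ln|t|.$$

**Lemma 8** *On an extension of the probability space there are $\Gamma$ and an independent variable $m\sim N(0,a)$ such that*
$$Z(t)=mt-\tfrac12t^2+\eta\,p(t)+\sqrt\eta\,\Gamma(t)+\mathcal E(t),\qquad|t|\le3\ell^2.$$
*Outside a rare event we have $|m|\le\ell$ and, for all $|s|,|t|\le3\ell^2$,*
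$$\Gamma(t)-\Gamma(s)=\tilde O(|t-s|+\eta^3),\qquad\mathcal E(t)-\mathcal E(s)=\tilde O\big(\eta^{3/2}(|t-s|+\eta^3)\big).$$

The paths of $\Gamma$ are too rough for a Taylor expansion of the maximizer. The main step is instead to enclose $\tau$ between two variables whose laws are known exactly. Let $\Delta$ be independent of $m$ and distributed as $\sqrt\eta\,U_{\eta^{-3/2}}$.

**Lemma 9** *There are a number $\rho=\tilde O(\eta^{3/2})$ and variables $\Delta_-$ and $\Delta_+$, each independent of $m$ and distributed as $\Delta$, such that outside a rare event*
$$m+\eta p'(m)+\Delta_--3\rho\ \le\ \tau\ \le\ m+\eta p'(m)+\Delta_++3\rho.$$

For $\zeta$ a direct expansion is possible. Let $\langle\cdot\rangle$ denote the mean over $u$ under the standard normal law conditioned on $|u|\le2\ell^2$. The process $\bar\Gamma(u):=\Gamma(m+u)-\Gamma(m)$ has the law of $\Gamma$ and is independent of $m$.

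**Lemma 10** *Let $N_1:=\langle u\bar\Gamma\rangle$ and $N_2:=\frac12\langle u\bar\Gamma^2\rangle-\langle u\bar\Gamma\rangle\langle\bar\Gamma\rangle$. Outside a rare event,*
$$\zeta=m+\sqrt\eta\,N_1+\eta\,\langle u\,p(m+u)\rangle+\eta N_2+\tilde O(\eta^{3/2}).$$

**Theorem 2** *Assume* (1) *and* (2). *Then, uniformly in $\vartheta_0\in\mathcal T_n$,*
$$E(\hat\theta_n-\theta_0)^2=\delta^2\Big[1+\eta\Big(\frac12\ln\frac1\eta+\kappa+\frac32-\gamma-\ln2\Big)+\tilde O(\eta^{3/2})\Big],\tag{14}$$
$$E(\tilde\theta_n-\theta_0)^2=\delta^2\Big[1+\frac{3-\gamma}2\,\eta+\tilde O(\eta^{3/2})\Big].\tag{15}$$

*Proof* By Theorem 1 it suffices to compute $E\tau^2$ and $E\zeta^2$. All variables below have fourth moments $\tilde O(1)$. By the Cauchy–Schwarz inequality, rare events therefore contribute $\tilde O(\eta^{10})$ to their second moments. We use $p''(t)=\ln|t|+3/2$, and $E\ln|N|=-(\gamma+\ln2)/2$ for a standard normal $N$.

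Let $\tau^*:=m+\eta p'(m)+\Delta$. Applying Lemma 9 separately to the positive and the negative part of $\tau$ gives $E\tau^2=E(\tau^*)^2+\tilde O(\eta^{3/2})$. By Lemma 6,
$$E\Delta=0,\qquad E\Delta^2=\eta\big(\tfrac32\ell+\kappa\big)+O(\eta^{5/2}),\qquad E|\Delta|^3=\tilde O(\eta^{3/2}).\tag{16}$$
Gaussian integration by parts yields $E[mp'(m)]=aEp''(m)=\frac12(3-\gamma-\ln2)+\tilde O(\eta)$. Hence
$$E(\tau^*)^2=a+\eta(3-\gamma-\ln2)+\eta\big(\tfrac32\ell+\kappa\big)+\tilde O(\eta^2),$$
which proves (14).

The variables $N_1$ and $N_2$ are independent of the centered variable $m$. So Lemma 10 gives
$$E\zeta^2=a+\eta\,EN_1^2+2\eta\,E\big[m\langle u\,p(m+u)\rangle\big]+\tilde O(\eta^{3/2}).$$
Removing the truncation $|u|\le2\ell^2$ changes the two expectations by $O(\eta)$. Let $N'$ and $N''$ be standard normal, with $m$, $N'$, $N''$ independent. Integration by parts and (13) give
$$EN_1^2=E\ln_+\frac1{\eta|N'-N''|}+O(\eta)=\ell+\frac\gamma2+O(\eta),$$
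$$E\big[m\langle u\,p(m+u)\rangle\big]=a\,Ep''(m+N')+O(\eta)=\frac{3-\gamma}2+\tilde O(\eta).$$
This time the terms containing $\ell$ cancel, and (15) follows. □

## 5 Lower bound

We show next that (15) cannot be improved when the errors are normal.

**Theorem 3** *Assume* (1) *and* (2) *with $\epsilon\sim N(0,\sigma^2)$. Then, uniformly in all $\vartheta_0$ with $Q_n\subseteq\mathcal T_n$,*
$$\mathcal R_n=\delta^2\Big[1+\frac{3-\gamma}2\,\eta+\tilde O(\eta^{3/2})\Big],$$
*and the maximal risk of $\tilde\theta_n$ over $Q_n$ has the same expansion. If in addition $q_0\to1/2$, then with $\eta^*$ from Lemma* 1
$$\frac{E(\hat\theta_n-\theta_0)^2}{\mathcal R_n}=1+\frac{\eta^*}2\Big(\ln\frac1{\eta^*}+2\kappa-\gamma-2\ln2+o(1)\Big).\tag{17}$$

*Proof* By Lemma 1(c), the values of $\delta$ and $\eta$ at any point of $Q_n$ may be replaced in (15) by those at $\vartheta_0$. This gives the claim on $\tilde\theta_n$ and the upper bound for $\mathcal R_n$.

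For the lower bound take the uniform prior on $Q_n$. The likelihood is proportional to $\exp(-S_n/(2\sigma^2))$. Hence the Bayes estimator for quadratic loss is the one in Theorem 1(ii) with $Q=Q_n$. The windows have diameter at most $CT^2n^{-1/2}$, so the parameters whose window lies in $Q_n$ have prior probability $1-O(n^{-1/5})$. At each of them the risk of the Bayes estimator is given by the right-hand side of (15). The Bayes risk is therefore at least
$$\big(1-O(n^{-1/5})\big)\,\delta^2\Big[1+\frac{3-\gamma}2\,\eta+\tilde O(\eta^{3/2})\Big],$$
and it does not exceed $\mathcal R_n$.

Dividing (14) by the expansion of $\mathcal R_n$ gives (17) with $\eta$ in place of $\eta^*$. The two may be interchanged by Lemma 1(a), since $\ell\le C\ln L$. □

At the critical exponent the expansions take the form announced in the introduction.

**Theorem 4** *Assume* (1) *and* (2), *and let $q_0=1/2$ and $\theta_0\in(0,1)$. Then* (5) *and* (6) *hold. If $\epsilon$ is normal, then*
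$$\mathcal R_n=\frac{8\sigma^2}{nd\,[\ln(\Lambda n)+\ln\ln n+\gamma+\ln2+o(1)]}.$$
*In this case the smallest sample size $n'$ with $E(\hat\theta_{n'}-\theta_0)^2\le\mathcal R_n$ satisfies*
$$n'-n=\frac n{\ln n}\big(\ln\ln n+2\kappa-\gamma-3\ln2+o(1)\big),$$
*where only sample sizes $n'\ge\sqrt n$ are considered.*

*Proof* Choose $\theta_-<\theta_0<\theta_+$, so that $Q_n\subseteq\mathcal T_n$ for large $n$. Put $y:=2/\eta$. By (8) and (10),
$$\delta^2=\frac{8\sigma^2}{ndy},\qquad y=2\beta-\ln\delta^2=3+\ln(2\Lambda n)+\ln y.$$
In particular $\ln y=\ln\ln n+o(1)$. The right-hand sides of (14) and (15) equal $8\sigma^2/(nd)$ divided by
$$y-\ln(y/2)-2\kappa-3+2\gamma+2\ln2+o(1)\qquad\text{and}\qquad y-3+\gamma+o(1),$$
respectively. Inserting the equation for $y$ gives (5) and (6), and Theorem 3 gives $\mathcal R_n$. Comparing (5) at $n'$ with $\mathcal R_n$ shows first that $n'/n\to1$. Then $\ln n'=\ln n+o(1)$, and the same comparison yields the last assertion. □

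## 6 Rate of convergence in distribution

Lemma 9 also shows how accurate the normal approximation is. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 5** *Assume* (1) *and* (2), *and let $s_n^2:=E(\hat\theta_n-\theta_0)^2$. Then, uniformly in $x\in\mathbb R$ and $\vartheta_0\in\mathcal T_n$,*
$$P(\hat\theta_n-\theta_0\le s_nx)=\Phi(x)-\frac\eta2\,x\varphi(x)\big(\ln(2x^2)+\gamma-2\big)+\tilde O(\eta^{3/2}).$$
*The Kolmogorov distance between the law of $\hat\theta_n$ and the set of all normal laws lies between $c\eta$ and $C\eta$. For $q_0=1/2$ it is of exact order $1/\ln n$.*

*Proof* We first show that
$$P(\tau\le x)=\Phi(x)-\eta\,x\varphi(x)\Big(\ln|x|+\frac\ell4+\frac\kappa2-\frac14\Big)+\tilde O(\eta^{3/2}).\tag{18}$$
The right-hand side changes by $\tilde O(\eta^{3/2})$ if $x$ is shifted by $3\rho$. By Lemma 9 it is therefore enough to prove (18) for $\tau^*=m+\eta p'(m)+\Delta$. By monotonicity we may assume $|x|\le2\ell$.

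Let $\tau^{**}:=m+\eta p'(x)+\Delta$. Outside a rare event, both $\tau^*$ and $\tau^{**}$ lie within a fixed distance $r=\tilde O(\sqrt\eta)$ of $m$. If $|m-x|>r$, they are on the same side of $x$. Otherwise they differ by $\eta|p'(m)-p'(x)|=\tilde O(\eta^{3/2})$. Since $\tau^{**}$ has a bounded density, we obtain
$$P(\tau^*\le x)=E\,\Phi\Big(\frac{x-\eta p'(x)-\Delta}{\sqrt a}\Big)+\tilde O(\eta^{3/2}).$$
By Taylor's formula and (16), this equals
$$\Phi(x)+\varphi(x)\Big(\frac{1-a-E\Delta^2}2\,x-\eta p'(x)\Big)+\tilde O(\eta^{3/2}).$$
As $p'(x)=x\ln|x|+x/2$, we get (18). The stated expansion follows by evaluating (18) at $s_nx/\delta$ and using (14) and Theorem 1(i).

The upper bound $C\eta$ is now clear. Suppose that $\Phi((x-\mu)/\varsigma)$ is uniformly within $\eta$ of the distribution function of $(\hat\theta_n-\theta_0)/s_n$. The points $x=0$ and $x=1$ show that $\mu$ and $\varsigma-1$ are $O(\eta)$. On $[-1,1]$ we then have $\Phi((x-\mu)/\varsigma)=\Phi(x)+\varphi(x)l(x)+O(\eta^2)$ with an affine function $l$. But $x\ln|x|$ has a positive uniform distance from the affine functions on $[-1,1]$. So the Kolmogorov distance is at least $c\eta-\tilde O(\eta^{3/2})$, which proves the lower bound. □

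## 7 Conclusions

For normal errors and $q_0=1/2$, the asymptotic variance $8\sigma^2/d$ found by Döring and Jensen is optimal in the local minimax sense. Their estimator is not optimal at the next order: its excess risk is asymptotically the fraction $\ln\ln n/\ln n$ of the minimax risk. The estimator (3) removes this loss, and no further relative improvement of order $1/\ln n$ is possible. Although the rate of convergence is discontinuous at $q_0=1/2$, formula (17) describes the loss continuously across this point.

The limit variables of $\hat\theta_n$ and $\hat q_n$ are independent for $q_0=1/2$, but the unknown exponent still has a price. If $q_0$ is known, our proofs apply without the coordinate $v$, and the term $I_2^2/I_3$ disappears from (10). For the uniform design, not knowing $q_0$ therefore reduces the brackets in (5) and (6) by
$$\frac{2I_2^2}{I_3}=\frac{4(1+z)^2}{z^2+z+1/2}\in(4,8),\qquad z:=-\ln(1-\theta_0).$$

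Döring and Jensen asked for an explicit form of their limit law for $q_0<1/2$. For fixed $q_0$ with $0<1-2q_0\le\lambda_0$ we have $\eta\to1-2q_0$. Letting $n\to\infty$ in (18) then gives its distribution function, after rescaling, up to an error $\tilde O((1-2q_0)^{3/2})$. This is an approximation and not an exact representation.

We have no closed form for $\kappa$. It enters the expansions for least squares, but not the minimax risk. Our lower bound concerns normal errors, and for other error laws estimators based on the true likelihood may do better.

## Appendix

We use the following consequence of Dudley's bound and the Borell–TIS inequality, see Adler and Taylor (2007, Chaps. 1 and 2). Let $\xi$ be a continuous centered Gaussian process on an interval $J$ with $E(\xi(t)-\xi(s))^2\le B^2|t-s|/|J|$. Then, with absolute constants,
$$P\Big(\sup_{s,t\in J}|\xi(t)-\xi(s)|>Bx\Big)\le Ce^{-cx^2},\qquad x\ge0.\tag{19}$$
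We also use that $f_\vartheta(x)$ and $\partial_qf_\vartheta(x)$ are Hölder continuous in $\vartheta\in\Theta$, uniformly in $x\in[0,1]$.

*Proof of Lemma 1* The quantities $\alpha$, $1/\alpha$ and $\beta$ are bounded. Let $\omega(x):=\int_0^xe^{-\lambda y}dy$, so that $\psi(h)=h^{-\lambda}\omega(\ln(1/h))$. Since $\lambda\ge-K/L$, we have for $L/4\le x\le L$
$$c\,(|\lambda|+1/L)\le\frac1{\omega(x)}\le C(|\lambda|+1/L),\qquad0<\frac{x\omega'(x)}{\omega(x)}\le C.\tag{20}$$
For $h\in[n^{-1},n^{-1/4}]$ we also have $\psi(h)\ge cL$, and hence
$$\psi(h)+\beta=h^{-\lambda}\,\omega(\ln(1/h))\,\big(1+O(1/L)\big).\tag{21}$$
On this interval the derivative of $\ln[n\alpha h^2(\psi(h)+\beta)]$ with respect to $\ln h$ is $2-h^{-\lambda}/(\psi(h)+\beta)\ge1$. The expression in square brackets tends to $0$ at the left endpoint and to $\infty$ at the right endpoint. So $\delta$ exists and is unique, and $n\delta^2\le C/L$.

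By (8) and (21), $1/\eta=\omega(\ln(1/\delta))(1+O(1/L))$. With (20) this gives the bounds on $\eta$, and then (8) gives $(2-\lambda)\ln(1/\delta)=L+O(\ln L)$. Since $1/\eta^*=\omega(L/(2-\lambda))$, the second part of (20) proves (a).

The first claim of (b) follows from $\psi(t)\le t^{-|\lambda|}\ln(1/t)$ for $0<t\le1$. The second follows from (9), (20) and (21), because $\ln(2T)=o(L)$.

For (c), note that $\alpha$ and $\beta$ are Hölder continuous in $\vartheta_0$. For $I_1$ this uses that $d_X(\theta+x)-d_X(\theta)$ changes by at most $C\min\{x,|\theta-\theta'|\}$ when $\theta$ is replaced by $\theta'$. Further, $0\le\partial_\lambda\psi(h)\le L\psi(h)$ for $1/n\le h\le1$. Hence $n\alpha h^2(\psi(h)+\beta)$ changes by a factor $1+O(n^{-c})$. The lower bound on its logarithmic derivative transfers this to $\delta$, and (8) transfers it to $\eta$. □

*Proof of Lemma 2* By (2), $E|\epsilon g(X)|^k\le k!\,C^k\|g\|^2\|g\|_\infty^{k-2}$ for $k\ge2$. Also $Eg(X)^4\le\|g\|_\infty^2\|g\|^2$ and $\|g\|_\infty\le1$. For a fixed $g$, Bernstein's inequality therefore gives both bounds outside an event of probability $n^{-k}$, for any prescribed $k$ if $C$ is large enough. By Hölder continuity there is a subset of $\Theta$ of polynomial cardinality whose functions approximate every $f_\vartheta$ uniformly within $n^{-3}$. We take a union bound over pairs from this subset. Outside an event of exponentially small probability $\sum_i|\epsilon_i|\le Cn$, so the approximation errors are absorbed by the terms $C/n$. □

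*Proof of Lemma 3* Let $g:=f_\vartheta-f_{\vartheta_0}$. We first show that
$$\|g\|\ge c\min\{1,|\vartheta-\vartheta_0|\}.\tag{22}$$
For $\vartheta$ near $\vartheta_0$, restrict the functions to $[(1+\theta_+)/2,1]$. There $f_\vartheta$ is continuously differentiable in $\vartheta$ with linearly independent partial derivatives, which gives (22) locally. With $f_{\theta,\infty}:=0$, the map $\vartheta\mapsto f_\vartheta\in L_2(P_X)$ is continuous on the compact set $[0,1]\times[0,\infty]$. It takes the value $f_{\vartheta_0}$ only at $\vartheta_0$. Compactness now gives (22), uniformly in $\vartheta_0$.

The functions $f_\vartheta$ take values in $[0,1]$ and are nonincreasing in $\theta$ and in $q$. By the continuity just mentioned, they are covered by finitely many $L_1$-brackets of any given size. Apply Bernstein's inequality to the resulting finitely many brackets for $g^2-2\epsilon g$. It follows that
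$$\sup_\vartheta\big|n^{-1}(S_n(\vartheta)-S_n(\vartheta_0))-\|g\|^2\big|$$
exceeds a given positive constant only with exponentially small probability. By (22) this settles all $\vartheta\notin\Theta$.

For $\vartheta\in\Theta$, Lemma 2 gives
$$S_n(\vartheta)-S_n(\vartheta_0)\ge\tfrac12n\|g\|^2-CL.\tag{23}$$
If the left-hand side is less than $L^2$, then $n\|g\|^2\le3L^2$, and (22) yields $|q-q_0|\le CL/\sqrt n$. Between $\theta$ and $\theta_0$ one of the two regression functions vanishes, so $\|g\|^2\ge c|\theta-\theta_0|^{2\max\{q,q_0\}+1}$. Hence $|\theta-\theta_0|\le C(L^2/n)^{1/(2-\lambda)}$. Since $\delta^{2-\lambda}\ge c/(nL)$, this is at most $CL^2\delta$. Thus $\vartheta\in W_n$.

Finally, (23) gives $\hat\sigma^2=n^{-1}\sum_i\epsilon_i^2+O(L/n)$. The twelfth moment of $n^{-1}\sum_i(\epsilon_i^2-\sigma^2)$ is $O(n^{-6})$, and Markov's inequality completes the proof. □

*Proof of Lemma 4* Let $\mathbf e:=I_3^{-1/2}\partial_qf_{\vartheta_0}$. Hölder continuity gives $\|F_{t,v}-F_{t,0}-v\mathbf e\|_\infty\le Cn^{-c}$ and the bound on $\|F_{t,v}\|_\infty$. Let $b(t)$ be the inner product of $F_{t,0}$ and $\mathbf e$, and put $D_t:=F_{t,0}-b(t)\mathbf e$.

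Fix $s<t$ and write $q=q_0$, $\theta=\theta_0+s\delta$ and $h=(t-s)\delta$. Then $h$ and $|\theta-\theta_0|$ are $O(n^{-1/3})$. We have $F_{s,0}(\theta+x)-F_{t,0}(\theta+x)=\sqrt n\,k(x)/\sigma$, where
$$k(x):=x_+^q-(x-h)_+^q=q\int_0^h(x-u)^{q-1}1_{\{x>u\}}\,du.$$
For distinct $u,u'\in[0,h]$ put $z:=|u-u'|$. The substitution $x=\max\{u,u'\}+zy$ gives
$$\int_{\max\{u,u'\}}^{1-\theta}\big((x-u)(x-u')\big)^{q-1}dx=I_0z^{-\lambda}+\psi(z)-\psi(A)+O(n^{-c}).$$
Here we used that the integrand in $I_0$ is $O(y^{-2-\lambda})$ at infinity. Now $z^{-\lambda}=1+\lambda\psi(z)$ and
$$\int_0^h\!\!\int_0^h\psi(|u-u'|)\,du\,du'=\frac{h^2}{c_\lambda}\Big(\psi(h)+\frac{3-\lambda}2\Big).$$
Therefore
$$d\int_0^{1-\theta}k^2dx=h^2\Big[\alpha\Big(\psi(h)+\frac{3-\lambda}2\Big)+q^2d\,(I_0-\psi(A))+O(n^{-c})\Big].\tag{24}$$

Next, $|k(x)-qhx^{q-1}|\le Chx^{q-1}\min\{1,h/x\}$ for $x>0$. Together with (1) and the Hölder continuity of $\mathbf e$ and $I_1$, this yields
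$$\int_0^{1-\theta}k(x)^2\big(d_X(\theta+x)-d_X(\theta)\big)dx=q^2h^2\big(I_1+O(n^{-c})\big),$$
$$\int_0^{1-\theta}k(x)\,\mathbf e(\theta+x)\,d_X(\theta+x)\,dx=qh\big(I_2I_3^{-1/2}+O(n^{-c})\big).$$
By Lemma 1, both $nh^2$ and $nh^2\psi(h)$ are bounded by a power of $L$. So replacing $d$ by $d_X(\theta)$ on the left of (24) causes an error $O(n^{-1-c})$. Adding the first of the last two integrals and subtracting the square of the second, we get
$$\|D_t-D_s\|^2=\frac{n\alpha}{\sigma^2}h^2(\psi(h)+\beta)+O(n^{-c})=V(t-s)+O(n^{-c}).$$
The last integral also shows that $|b(t)-b(s)|\le C\sqrt n\,\delta\,|t-s|\le|t-s|$. The bound on $\|F_{t,v}\|$ now follows from Lemma 1(b). □

*Proof of Lemma 5* We have
$$Z_n(t,v)=\xi_n(t,v)-\frac1{2n}\sum_iF_{t,v}(X_i)^2,\qquad\xi_n(t,v):=\frac1{\sigma\sqrt n}\sum_i\epsilon_iF_{t,v}(X_i).$$
By Lemmas 2 and 4, the subtracted term is uniformly within $Cn^{-c}$ of $\frac12V(t)+\frac12(v+b(t))^2$. It remains to couple $\xi_n$ with $\xi(t,v):=G(t)+\nu\,(v+b(t))$.

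By Lemma 4 and polarization there is a $c_0>0$ such that the covariances of $\xi_n$ and $\xi$ differ by at most $Cn^{-c_0}$, and such that $n^{-1/2}E|F_{t,v}(X)|^3\le Cn^{-c_0}$. Take a grid of mesh $n^{-c_0/20}$ in the $(t,v)$-rectangle. It has $k\le n^{c_0/5}$ points.

We use Yurinskii's coupling, see Pollard (2002, Chap. 10, Theorem 10). Let $S$ be a sum of independent centered vectors $S^{(i)}\in\mathbb R^k$, let $x>0$, and put $B:=kx^{-3}\sum_iE|S^{(i)}|^3$. Then there is a centered normal vector $S'$ with the covariance of $S$ such that
$$P(|S-S'|>3x)\le CB\,(1+|\ln B|/k).$$
For the values of $\xi_n$ on the grid we have $\sum_iE|S^{(i)}|^3\le Ck^{3/2}n^{-c_0}$. The choice $x=n^{-c_0/12}$ gives $B\le Cn^{-c_0/4}$.

Let $\Sigma_1$ and $\Sigma_2$ be the covariance matrices of $\xi_n$ and $\xi$ on the grid. In operator norm $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|^2\le\|\Sigma_1-\Sigma_2\|\le Ckn^{-c_0}$, see Bhatia (1997, Theorem X.1.1). Applying both square roots to one standard normal vector couples the two normal laws with mean squared distance at most $Ck^2n^{-c_0}\le Cn^{-3c_0/5}$. We glue the two couplings and extend them by regular conditional distributions to the sample and to $(G,\nu)$. Then $|\xi_n-\xi|\le Cn^{-c}$ on the grid, outside an event of probability $Cn^{-c}$.

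Outside a further event of this probability, both processes oscillate by at most $Cn^{-c}$ on every cell of the grid. For $\xi_n$ this follows from Lemmas 2 and 4. For $\xi$ it follows from (19), $V(t)\le2|t|$ and a union bound. □

*Proof of Lemma 6* For $y\ge1$, (13) allows us to apply (19) on $[-y,y]$ with $B^2=Cy^2\ln R$. Hence the probability that $\Gamma_R(u)\ge u^2/2$ for some $y/2\le|u|\le y$ is at most $C\exp(-cy^2/\ln R)$. We sum over $y=2^jx$, $j\ge1$, for $x\ge\sqrt{\ln R}$. This gives the existence of a maximizer and the tail bound, which is trivial for smaller $x$. Uniqueness follows from Kim and Pollard (1990, Lemma 2.6), since all increments have positive variance. Symmetry holds because $\Gamma_R(-\,\cdot)$ has the law of $\Gamma_R$.

For $y\in\mathbb R$ and $t=y+u$,
$$yt+\Gamma_R(t)-\tfrac12t^2=\big[\Gamma_R(y+u)-\Gamma_R(y)-\tfrac12u^2\big]+\Gamma_R(y)+\tfrac12y^2.\tag{25}$$
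The increments of $\Gamma_R$ are stationary. So if $y$ is random and independent of $\Gamma_R$, the maximizer of the left-hand side is $y+U'$, where $U'$ is independent of $y$ and distributed as $U_R$.

Let $R\le R'\le R^2$ and $y\sim N(0,\ln(R'/R))$. By (13), the processes $yt+\Gamma_R(t)$ and $\Gamma_{R'}(t)$ have the same law on $[-R/2,R/2]$. After subtracting $t^2/2$, their maximizers over this interval thus have the same law. A restricted maximizer equals the global one unless the latter exceeds $R/2$ in absolute value. By the tail bound, the restriction changes the second moments by $O(1/R)$. Hence
$$EU_{R'}^2=EU_R^2+\ln(R'/R)+O(1/R).$$
Summing these errors along $R,R^2,R^4,\dots$ shows that $EU_R^2-\ln R$ converges, at the stated rate. □

*Proof of Lemma 7* Let $1\le j\le T$ be an integer. By Lemma 1(b), $P(G(j)>j^{2-\lambda}/8)\le e^{-cj}$. By (19), the oscillation of $G$ on $[j,j+1]\cap[0,T]$ exceeds $j/8$ with probability at most $Ce^{-cj}$. If neither event occurs, then on this interval
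$$Z(t)\le\tfrac14t^{2-\lambda}-\tfrac38t^{2-\lambda}\le-t/8.$$
We sum over $j\ge\lfloor x\rfloor$ and treat negative $t$ in the same way. By (19) we also have $Z\ge-x/16$ on $[0,1]$, outside an event of probability $Ce^{-cx}$. This proves the two inequalities.

They imply $P(|\zeta|>x+C)\le Ce^{-cx}$. Since $\max Z\ge0$, Theorem 1(i) gives $P(|\tau|\ge x)\le Ce^{-cx}+Cn^{-c}$. As $|\tau|\le T$, the remaining claims follow. □

*Proof of Lemma 8* Use (12) with $R=1/\eta$ and put $m:=\sqrt a\,N$. Since $|\lambda|\le C\eta$, we have $V''(R)/2=a+\tilde O(\eta^2)$. The decomposition thus holds with
$$\mathcal E(t)=a_1mt-\tfrac\eta2t^2\big(\psi(|t|)+\ln|t|\big)+\eta^{3/2}\Gamma^*(t),\qquad\Gamma^*(t):=\frac1\eta\int(\sqrt w-1)\chi_t\,d\mathbb W_R,$$
where $a_1=\tilde O(\eta^2)$ is a constant. The event $|m|>\ell$ is rare. Outside it, the first two terms of $\mathcal E$ have derivative $\tilde O(\eta^2)$ on $|t|\le3\ell^2$.

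For $0<r\le R$ we have $|\sqrt{w(r)}-1|\le C\eta(1+|\ln r|)\max\{1,r^{-|\lambda|/2}\}$. Using (11) and splitting the integral at $r=|t|$, we obtain for $|t|\le R$
$$E\Gamma^*(t)^2\le Ct^2\big(\ell+\big|\ln|t|\big|\big)^3\max\{1,|t|^{-|\lambda|}\}.$$
By (13), $\Gamma$ satisfies the same bound, and both processes have stationary increments. The bound is at most $C\ell^3t^2$ for $\eta^8\le|t|\le6\ell^2$, and at most $C|t|$ for $|t|\le\eta^8$.

Take a grid of mesh $\eta^8$ in $[-3\ell^2,3\ell^2]$. By a union bound, outside a rare event no increment between grid points exceeds $\ell$ standard deviations. By (19), outside a rare event the oscillation on every cell is at most $C\ell\eta^4$. So the increments of $\Gamma$ and $\Gamma^*$ are $\tilde O(|t-s|+\eta^3)$. □

*Proof of Lemma 9* For $y\in\mathbb R$ let $M(y)$ be the largest maximizer over $\mathbb R$ of
$$\Psi_y(t):=yt-\tfrac12t^2+\sqrt\eta\,\Gamma(t).$$
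By (13), the process $\Gamma_R(su)$, $u\in\mathbb R$, has the law of $s\Gamma_{R/s}(u)$ for $s>0$. Taking $s=\sqrt\eta$ shows that $M(0)$ has the law of $\Delta$.

Let $0<\rho\le\eta$, $y_0:=m+\eta p'(m)$ and $y_\pm:=y_0\pm2\rho$. These points are independent of $\Gamma$. As in (25), each of the variables $\Delta_\pm:=M(y_\pm)-y_\pm$ is therefore independent of $m$ and distributed as $\Delta$.

We now argue outside a rare event. By Lemma 6, $|\Delta_\pm|\le\sqrt\eta\,\ell^2$. By Theorem 1 and Lemma 7, $|\tau|\le\ell^2$ and $Z(\tau)\ge\max Z-\eta^3$. Comparing $Z(\tau)$ with $Z(m)$ by Lemma 8 gives
$$\tfrac12(\tau-m)^2\le\tilde O\big(\sqrt\eta\,|\tau-m|+\eta^3\big).$$
So $\tau$, $M(y_-)$ and $M(y_+)$ lie in an interval $J$ with center $m$ and length $\tilde O(\sqrt\eta)$. The bound on this length does not depend on $\rho$.

On $J$ we have $p'(t)-p'(m)=\tilde O(\sqrt\eta)$. By Lemma 8 we can therefore choose $\rho=\eta^{3/2}\ell^{C_1}$, with a constant $C_1\ge1$, such that
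$$\big|(Z-\Psi_{y_0})(t)-(Z-\Psi_{y_0})(s)\big|\le\rho\,(|t-s|+\eta^3),\qquad s,t\in J.$$
Suppose that $\tau>M:=M(y_+)$. From $\Psi_{y_+}(\tau)\le\Psi_{y_+}(M)$ we get $\Psi_{y_0}(\tau)-\Psi_{y_0}(M)\le-2\rho(\tau-M)$. Hence
$$-\eta^3\le Z(\tau)-Z(M)\le-\rho(\tau-M)+\rho\eta^3,$$
and so $\tau-M\le\eta^3/\rho+\eta^3\le\rho$. In every case $\tau\le M(y_+)+\rho=y_0+\Delta_++3\rho$. The lower bound follows in the same way from $M(y_-)$. □

*Proof of Lemma 10* We argue outside a rare event. By Lemma 7 with $x=\ell^2$, restricting both integrals in $\zeta$ to $|t-m|\le2\ell^2$ causes an error $O(\eta^2)$. For $|u|\le2\ell^2$, Lemma 8 gives
$$Z(m+u)-Z(m)=-\tfrac12u^2+H(u)+\tilde O(\eta^{3/2}),\qquad H(u):=\sqrt\eta\,\bar\Gamma(u)+\eta\big(p(m+u)-p(m)\big),$$
and $H(u)=\tilde O(\sqrt\eta)$. Since $\langle u\rangle=0$, expanding the exponential function yields
$$\zeta-m=\frac{\langle ue^H\rangle}{\langle e^H\rangle}+\tilde O(\eta^{3/2})=\langle uH\rangle+\tfrac12\langle uH^2\rangle-\langle uH\rangle\langle H\rangle+\tilde O(\eta^{3/2}).$$
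In the two quadratic terms, $H$ may be replaced by $\sqrt\eta\,\bar\Gamma$ at the cost of $\tilde O(\eta^{3/2})$. □
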